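\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Proximal Iterates Reach Behavioral Traps without Pseudomonotonicity Exactly on Hyperbolic Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proximal point algorithm for a $\theta$-undermonotone equilibrium problem on a Hadamard manifold when pseudomonotonicity is dropped and nothing replaces it. The iterates may then cycle. We prove that they always reach a trap (an approximate equilibrium), of a level independent of the problem, if and only if the manifold is Gromov hyperbolic. If the curvature is at most $-\kappa<0$ and the proximal parameter is $\lambda>\theta$, the long-run root mean square level is at most $C\theta^{3/4}\lambda^{1/4}\kappa^{-1/2}$, with $C$ absolute. Up to the value of $C$, this is optimal for all values of the parameters. We also obtain finite termination results and give a behavioral interpretation.
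\end{abstract}

\section{Introduction}

The equilibrium problem EP asks for a point $x^*$ of a convex set $\Omega$ such that $F(x^*,y)\ge0$ for all $y\in\Omega$. Colao et al.~\cite{Colao} studied it on Hadamard manifolds and introduced a proximal iteration for monotone $F$. Following Iusem and Sosa~\cite{IS}, Bento, Cruz Neto, Soares and Soubeyran~\cite{BCSS} replaced monotonicity by two hypotheses. The first is $\theta$-undermonotonicity, $F(x,y)+F(y,x)\le\theta d^2(x,y)$, which makes the iteration well defined. The second is pseudomonotonicity, which makes it converge. They interpret the iterates as the actions of an agent who ends in a behavioral trap, and they stress that this should happen in finite time. Their convergence analysis requires zero curvature.

That restriction has since been removed in several settings. See Wang et al.~\cite{WLLY}, Khatibzadeh and Mohebbi~\cite{KM} and, recently, Despr\'es and Pischke~\cite{DP}, Sharma and Reich~\cite{SR}, and Chaipunya and Kohsaka~\cite{CK}. These works extend Euclidean convergence theorems to curved spaces, and they keep monotonicity or pseudomonotonicity. Ohta~\cite{Ohta} studied proximal steps in Gromov hyperbolic spaces, with errors depending on the hyperbolicity constant, for the minimization of a convex function.

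A trap, however, is less than an equilibrium. Call $x$ a $\tau$-trap if no change gains more than $\tau$ per unit of distance, that is, $-F(x,y)\le\tau d(x,y)$ for all $y$. We ask the following question. \emph{Is undermonotonicity alone enough to lead the proximal iterates to a trap, of a level that depends neither on the problem nor on the size of $\Omega$?} We have not found this question in the literature.

The answer depends only on the geometry. It is positive if and only if the manifold is Gromov hyperbolic (Theorem~\ref{t:iff}). In particular, it is negative in the flat setting of~\cite{BCSS} in every dimension at least two. On a hyperbolic manifold, every undermonotone bifunction has a potential that decreases along all sufficiently long proximal steps (Theorem~\ref{t:pot}). When the curvature is at most $-\kappa<0$, we determine the level of the traps. Its root mean square along the sequence is asymptotically at most
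\[
C\,\theta^{3/4}\lambda^{1/4}\kappa^{-1/2},
\]
and this order is attained for all $0<\theta<\lambda$ (Theorem~\ref{t:main} and Example~\ref{ex}). The constant does not depend on the dimension. No smoothness, Lipschitz condition, lower curvature bound or Minty solution is assumed. Moreover, a $2\lambda/\sqrt\kappa$-trap is reached within $1+6\sqrt\kappa\operatorname{diam}\Omega$ iterations (Theorem~\ref{t:time}).

Several ideas are borrowed. The potential combines the linear isoperimetric inequality of hyperbolic spaces~\cite{Gromov,BH} with Rockafellar's construction of a potential from chains~\cite{Rock}. Candogan et al.~\cite{COP} showed that dynamics in games close to potential games approach approximate equilibria. There closeness is a hypothesis, whereas here the geometry supplies it. The passage from second differences to first differences in Theorem~\ref{t:main} is modelled on Marchaud's inequality in approximation theory. Theorem~\ref{t:time} uses the classical local-to-global argument for broken geodesics.

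Section 2 contains the geometric tools, and Section 3 the hypotheses on $F$ and the resolvent. In Section 4 we analyze the algorithm. Section 5 gives the behavioral interpretation, and Section 6 concludes.

\section{Preliminary}
\subsection{Riemannian Geometry}

Throughout, $M$ is a finite dimensional Hadamard manifold with sectional curvature $K$, and $C$ denotes absolute constants that may change from line to line. We write $\log_x=\exp_x^{-1}$ and $c(x,y)=\frac12d^2(x,y)$. The gradient of $c(\cdot,p)$ at $x$ is $-\log_xp$. The following facts are standard; see~\cite{BH,Sturm,BN}.

The map $\log_x$ is $1$-Lipschitz. Equivalently,
\begin{equation}\label{cos}
\langle\log_xy,\log_xz\rangle\ge c(x,y)+c(x,z)-c(y,z).
\end{equation}
If $x_s$ is the point at fraction $s\in[0,1]$ of the geodesic segment $[x,x']$, then
\begin{equation}\label{sc}
d^2(x_s,y)\le(1-s)d^2(x,y)+s\,d^2(x',y)-s(1-s)d^2(x,x').
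\end{equation}
Applying this in both variables to $d^2(x_s,y_t)\ge0$ gives
\begin{equation}\label{quad}
\begin{split}
s(1-s)d^2(x,x')+t(1-t)d^2(y,y')\le{}&(1-s)(1-t)d^2(x,y)+(1-s)t\,d^2(x,y')\\
&+s(1-t)d^2(x',y)+st\,d^2(x',y').
\end{split}
\end{equation}
We also have the metric Cauchy--Schwarz inequality
\begin{equation}\label{cs}
c(x,y')+c(x',y)-c(x,y)-c(x',y')\le d(x,x')\,d(y,y').
\end{equation}

Put
\[
\sigma(x,y,z):=2d^2(x,y)+2d^2(y,z)-d^2(x,z)\ge0.
\]
In Euclidean space this is $\|x-2y+z\|^2$.

\begin{lemma}\label{l:five}
Let $y_0,\dots,y_4\in M$ and $\sigma_i=\sigma(y_i,y_{i+1},y_{i+2})$. Then $\sigma(y_0,y_2,y_4)\le4\sigma_0+8\sigma_1+4\sigma_2$.
\end{lemma}
\begin{proof}
Let $A_i=d^2(y_i,y_{i+1})$ and $B_i=d^2(y_i,y_{i+2})$. Inequality \eqref{quad} for $[y_i,y_{i+2}]$ and $[y_{i+1},y_{i+3}]$, with $s=3/4$ and $t=1/4$, gives
\[
d^2(y_i,y_{i+3})\ge3B_i+3B_{i+1}-3A_i-9A_{i+1}-3A_{i+2},\qquad i=0,1.
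\]
For $[y_0,y_3]$ and $[y_1,y_4]$, with $s=2/3$ and $t=1/3$, it gives
\[
d^2(y_0,y_4)\ge2d^2(y_0,y_3)+2d^2(y_1,y_4)-2A_0-4B_1-2A_3.
\]
Hence $d^2(y_0,y_4)\ge6B_0+8B_1+6B_2-8A_0-24A_1-24A_2-8A_3$, which is the assertion.
\end{proof}

If $w$ is the midpoint of $[y,z]$, define
\[
\Phi(x;y,z):=c(x,y)+c(x,z)-2c(x,w)-\tfrac14d^2(y,z).
\]
By \eqref{sc}, $\Phi\ge0$, and clearly $\Phi(y;y,z)=0$. In flat space $\Phi$ vanishes identically. In negative curvature, an isosceles triangle with small $\Phi$ is nearly straight or nearly folded.

\begin{lemma}\label{l:phi}
If $K\le-1$ and $\Phi=\Phi(x;y,z)$, then
\[
\min\{\sigma(y,x,z),\,d^2(y,z)\}\le2\big(d(x,y)-d(x,z)\big)^2+C\big(\Phi+\sqrt\Phi\big).
\]
\end{lemma}
\begin{proof}
Let $a_1=d(x,y)$ and $a_2=d(x,z)$. By the triangle inequality there are $t,p,q\ge0$ with
\[
\tfrac14(a_1-a_2)^2=t,\qquad\tfrac14d^2(y,z)=t+q,\qquad\tfrac14(a_1+a_2)^2=t+p+q.
\]
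Then $\sigma(y,x,z)=4(t+p)$ and $\rho:=d^2(x,w)=t+p-\Phi$. The minimum to be estimated is $4(t+n)$, where $n=\min\{p,q\}$. If $n\le t$ we are done. So let $n>t$. It suffices to prove $n^2/(1+n)\le C\Phi$. If $\rho\le n/2$, then $\Phi\ge n/2$ and this holds. Assume therefore that $\rho>n/2$.

Comparison with the hyperbolic plane gives
\[
\cosh d(x,w)\,\cosh\tfrac12d(y,z)\le\tfrac12(\cosh a_1+\cosh a_2).
\]
With $f(s)=\ln\cosh\sqrt s$, this reads $f(\rho)+f(t+q)\le f(t+p+q)+f(t)$. The product formula for $\cosh$ gives
\[
f'(s)=\sum_{j\ge1}(\nu_j+s)^{-1},\qquad -f''(s)=\sum_{j\ge1}(\nu_j+s)^{-2},\qquad\nu_j=\pi^2(j-\tfrac12)^2.
\]
These functions are decreasing, and are comparable to $(1+s)^{-1/2}$ and $(1+s)^{-3/2}$ respectively. The required bound now follows from
\[
\Phi f'(n/2)\ge f(t+p)-f(\rho)\ge\int_0^p\!\!\int_0^q-f''(t+u+v)\,dv\,du\ge-n^2f''(3n).\qedhere
\]
\end{proof}

\subsection{Hyperbolicity}

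Given $\delta>0$, the manifold $M$ is \emph{$\delta$-hyperbolic} if, for all $o,x,y,z\in M$,
\begin{equation}\label{hyp}
d(x,z)+d(o,y)\le\max\{d(x,y)+d(o,z),\ d(y,z)+d(o,x)\}+2\delta.
\end{equation}
It is \emph{Gromov hyperbolic} if this holds for some $\delta$. If $K\le-\kappa<0$, one can take $\delta=C/\sqrt\kappa$; see~\cite[III.H.1]{BH}.

\begin{proposition}\label{p:flat}
If $M$ is not Gromov hyperbolic, then for every finite $Z\subset\mathbb C$ there are numbers $R_j\to\infty$ and maps $\iota_j:Z\to M$ such that $d(\iota_ja,\iota_jb)/R_j\to|a-b|$ for all $a,b\in Z$.
\end{proposition}
\begin{proof}
This is a known consequence of Kleiner's theorem~\cite[Theorem 7.1]{Kleiner}; see~\cite[Section 1 and the proof of Theorem 1.3]{CL}, or~\cite[Corollary 1.3 and Section 3]{Wenger}.
\end{proof}

From now on $\Omega\subset M$ is nonempty, closed and convex. Let $T:\Omega\to\Omega$ be $L$-Lipschitz. For a piecewise geodesic path $\gamma$ in $\Omega$, put
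\[
I(\gamma):=-\int\big\langle\log_{\gamma(s)}T\gamma(s),\gamma'(s)\big\rangle\,ds.
\]
Suppose that $\gamma$ goes from $x$ to $y$ and has length $l(\gamma)$. Since $\|\log_zTz-\log_zTx\|\le L\,d(z,x)$, we have
\begin{equation}\label{freeze}
\big|I(\gamma)-c(y,Tx)+c(x,Tx)\big|\le\tfrac12L\,l(\gamma)^2.
\end{equation}

\begin{lemma}\label{l:circ}
If $M$ is $\delta$-hyperbolic, there is $\psi:\Omega\to\mathbb R$, Lipschitz on bounded sets, such that
\[
\big|\psi(y)-\psi(x)-I([x,y])\big|\le49L\delta\,d(x,y),\qquad x,y\in\Omega.
\]
\end{lemma}
\begin{proof}
We claim that $|I(\gamma)|\le49L\delta\,l(\gamma)$ for every closed $\gamma$. If $l(\gamma)\le8\delta$, this follows from \eqref{freeze}. Otherwise fix $o\in\Omega$ and let $y$ be a point of $\gamma$ farthest from $o$. Let $x$ and $z$ be the points of $\gamma$ at arc length $4\delta$ before and after $y$. By \eqref{hyp}, $d(x,z)\le6\delta$. Replacing the arc from $x$ to $z$ by $[x,z]$ shortens $\gamma$ by at least $2\delta$. By \eqref{freeze}, it changes $I$ by at most $\frac12L(14\delta)^2=49L\delta\cdot2\delta$. Repeating this finitely many times proves the claim.

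Let $\psi(x)$ be the infimum of $I(\gamma)+49L\delta\,l(\gamma)$ over paths from $o$ to $x$. It is finite, by the claim applied to $\gamma$ followed by $[x,o]$. Concatenation gives $\psi(y)\le\psi(x)+I([x,y])+49L\delta\,d(x,y)$. Exchanging $x$ and $y$ gives the other inequality. The Lipschitz property follows because $d(x,Tx)$ is bounded on bounded sets.
\end{proof}

\section{Equilibrium Problem}

As in~\cite{BCSS}, we consider bifunctions $F:\Omega\times\Omega\to\mathbb R$ such that:
\begin{itemize}
\item[$\mathcal H$1)] $F(x,x)=0$ for all $x$;
\item[$\mathcal H$2)] each $F(x,\cdot)$ is convex and lower semicontinuous;
\item[$\mathcal H$3)] each $F(\cdot,y)$ is upper semicontinuous.
\end{itemize}
We also keep the coercivity condition~\cite[Assumption 3.2]{BCSS}, which is automatic when $\Omega$ is bounded.

\begin{assumption}\label{a:coer}
Whenever $\{z^k\}\subset\Omega$ and $d(z^k,z^0)\to\infty$, there is $x^*\in\Omega$ with $F(z^k,x^*)\le0$ for all large $k$.
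\end{assumption}

\begin{definition}
Let $\theta\ge0$. The pair $(F,\Omega)$ is \emph{$\theta$-admissible} if $\mathcal H1$--$\mathcal H3$ and Assumption~\ref{a:coer} hold and $F(x,y)+F(y,x)\le\theta d^2(x,y)$ on $\Omega\times\Omega$. A point $x\in\Omega$ is a \emph{$\tau$-trap} if $F(x,y)+\tau d(x,y)\ge0$ for all $y\in\Omega$. Its \emph{level} $\tau_F(x)\in[0,\infty]$ is the infimum of such $\tau\ge0$.
\end{definition}

The solutions of EP are the points of level $0$. If $x$ is interior to $\Omega$ and $F(x,\cdot)$ is differentiable at $x$, then $\tau_F(x)$ is the norm of its gradient there.

In curved spaces, the regularized bifunction of~\cite{BCSS} need not be convex in its second variable~\cite{KLLN}. Resolvents have been constructed under various hypotheses (see, e.g.,~\cite{WLLY,KM}). For completeness we prove the version that we need.

\begin{proposition}\label{p:res}
Let $(F,\Omega)$ be $\theta$-admissible and $\lambda>\theta$. For each $x\in\Omega$ there is a unique $u=J_\lambda x\in\Omega$ such that
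\begin{equation}\label{res}
F(u,y)\ge\lambda\langle\log_ux,\log_uy\rangle,\qquad y\in\Omega.
\end{equation}
Moreover, $\tau_F(u)\le\lambda d(x,u)$, and $J_\lambda$ is $\lambda/(\lambda-\theta)$-Lipschitz.
\end{proposition}
\begin{proof}
Put $\tilde F(u,y)=F(u,y)+\lambda[c(x,y)-c(x,u)]$ and $B=\{y\in\Omega:d(x,y)\le R\}$. We first show that some $u\in B$ has $\tilde F(u,\cdot)\ge0$ on $B$. Otherwise finitely many relatively open sets $\{u:\tilde F(u,y_i)<0\}$, with $y_i\in B$, cover $B$. Take a subordinate partition of unity $\chi_i$ and send $u$ to the barycenter of the $y_i$ with weights $\chi_i(u)$. This is a continuous self-map of $B$, which is a compact retract of $M\cong\mathbb R^{\dim M}$. By Brouwer's theorem it has a fixed point $u$. Jensen's inequality~\cite[Theorem 6.2]{Sturm} gives the contradiction $0=\tilde F(u,u)\le\sum\chi_i(u)\tilde F(u,y_i)<0$.

For such $u$ and $y\in B$, let $y_t$ be the point at fraction $t$ of $[u,y]$. Then $0\le tF(u,y)+\lambda[c(x,y_t)-c(x,u)]$. Dividing by $t$ and letting $t\downarrow0$ gives the inequality in \eqref{res}. Taking $y=x$, we get $(\lambda-\theta)d^2(x,u)\le-F(x,u)$. By $\mathcal H1$ and $\mathcal H2$, the right side is at most $a(1+d(x,u))$, with $a$ independent of $R$. So $d(x,u)<R$ for large $R$, and then the argument applies to every $y\in\Omega$.

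If $u,u'$ satisfy \eqref{res} for $x,x'$, then undermonotonicity and \eqref{cos} give
\begin{equation}\label{firm}
(\lambda-\theta)d^2(u,u')\le\lambda\big[c(x,u')+c(x',u)-c(x,u)-c(x',u')\big].
\end{equation}
With \eqref{cs}, this yields uniqueness and the Lipschitz bound. The bound on $\tau_F(u)$ is immediate from \eqref{res}.
\end{proof}

\section{Proximal Point for Equilibrium Problem}

In this section $(F,\Omega)$ is $\theta$-admissible. We study the algorithm of~\cite{Colao,BCSS}.

\begin{algorithm}\label{alg}
Given $x^0\in\Omega$ and parameters $\theta<\lambda_k\le\bar\lambda$, set $x^{k+1}=J_{\lambda_k}x^k$.
\end{algorithm}

If an iterate solves EP, the sequence is constant from then on. Write $d_k=d(x^k,x^{k+1})$, so that $\tau_F(x^{k+1})\le\lambda_kd_k$. By \eqref{res} and \eqref{cos},
\begin{equation}\label{evi}
F(x^{k+1},y)\ge\lambda_k\big[c(x^{k+1},y)-c(x^k,y)+c(x^k,x^{k+1})\big],\qquad y\in\Omega.
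\end{equation}

\begin{lemma}\label{l:bdd}
The sequence $\{x^k\}$ is bounded.
\end{lemma}
\begin{proof}
Suppose not. For $n\ge1$, choose $q_n$ with $d(x^0,x^{q_n})>3n$, and let $p_n<q_n$ be the last earlier index with $d(x^0,x^{p_n})\le n$. Listing the blocks $x^{p_n+1},\dots,x^{q_n}$ one after another gives a sequence that tends to infinity. Let $x^*$ be given for it by Assumption~\ref{a:coer}. For large $n$, \eqref{evi} gives $d(x^{q_n},x^*)\le d(x^{p_n},x^*)$. Hence $3n<n+2d(x^0,x^*)$ for all large $n$, which is impossible.
\end{proof}

\subsection{Asymptotic Analysis}

Without pseudomonotonicity, the distance to a solution need not decrease. The next result provides a substitute.

\begin{theorem}\label{t:pot}
Let $M$ be $\delta$-hyperbolic and $\bar\lambda>\theta$. There is $\phi:\Omega\to\mathbb R$, Lipschitz on bounded sets, such that for all $x\in\Omega$ and $\theta<\lambda\le\bar\lambda$,
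\begin{equation}\label{pot}
\phi(x)-\phi(J_\lambda x)\ge\tfrac19\,\rho\,(\lambda\rho-C_0\bar\lambda\delta),\qquad\rho=d(x,J_\lambda x),\quad C_0=1764.
\end{equation}
Consequently $\liminf_k\tau_F(x^k)\le C_0\bar\lambda\delta$. If $\lambda_k$ is constant, then also
\begin{equation}\label{coarse}
\limsup_{N\to\infty}\frac1N\sum_{k<N}d_k^2\le(C_0\delta)^2.
\end{equation}
\end{theorem}
\begin{proof}
Put $\Lambda=2\bar\lambda$. The map $T=J_\Lambda$ is $2$-Lipschitz. Let $\phi=\Lambda\psi$, with $\psi$ from Lemma~\ref{l:circ}.

Let $u=J_\lambda x\ne x$, and let $\gamma$ be the unit speed geodesic from $u$ to $x$. For $0<s\le\rho$ set
\[
y=\gamma(s),\quad w=Ty,\quad b=d(y,w),\quad\mu=\lambda\rho/s,\quad P=c(y,u)+c(y,w)-c(u,w).
\]
Note that $\lambda\log_ux=\mu\log_uy$. Using \eqref{res} for $u$ and for $w$, and then \eqref{cos}, we obtain
\[
\theta d^2(u,w)\ge F(u,w)+F(w,u)\ge\mu(s^2-P)+\Lambda(b^2-P).
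\]
Since $d^2(u,w)=(s^2-P)+(b^2-P)$, it follows that
\[
P\ge\frac{\mu-\theta}{\mu+\Lambda-2\theta}\,s^2\ge\frac{\mu-\lambda}{\mu+\Lambda}\,s^2\ge\frac{2\lambda(\rho-s)s^2}{3\Lambda\rho}.
\]
The integrand of $I(\gamma)$ is $\langle\log_yw,\log_yu\rangle/s\ge P/s$. Thus $\Lambda I(\gamma)\ge\lambda\rho^2/9$, and Lemma~\ref{l:circ} gives \eqref{pot}.

By Lemma~\ref{l:bdd}, $\{\phi(x^k)\}$ is bounded. If $\liminf\lambda_kd_k>C_0\bar\lambda\delta$, it would eventually drop by a fixed amount at every step, which is impossible. For constant $\lambda_k=\lambda$, take $\bar\lambda=\lambda$. The right side of \eqref{pot} is then at least $\frac\lambda{18}(\rho^2-C_0^2\delta^2)$, and summation gives \eqref{coarse}.
\end{proof}

Hyperbolicity is also necessary.

\begin{theorem}\label{t:iff}
Fix $0<\theta<\lambda$. For a Hadamard manifold $M$ the following are equivalent:
\begin{itemize}
\item[\emph{(i)}] $M$ is Gromov hyperbolic;
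\item[\emph{(ii)}] there is $\tau<\infty$ such that, for every $\theta$-admissible pair on $M$, every sequence generated by Algorithm~\ref{alg} with $\lambda_k\equiv\lambda$ contains a $\tau$-trap.
\end{itemize}
If \emph{(i)} fails, there are periodic proximal sequences, with $\Omega$ compact, all of whose terms have arbitrarily large level.
\end{theorem}
\begin{proof}
Theorem~\ref{t:pot} shows that (i) implies (ii). Suppose that (i) fails. Fix an integer $n\ge1+120\lambda/\theta$, and put
\[
a_k=e^{2\pi ik/n},\qquad b_k=a_{k-1}+n(a_k-a_{k-1}).
\]
Then $b_k=b_0a_k$, and $|b_0|\le1+2\pi<8$. Apply Proposition~\ref{p:flat} to these points. Write $\iota=\iota_j$, $R=R_j$ and $p_k=\iota b_k$.

Let $P_k(x)$ be the point at fraction $1/n$ of $[x,p_k]$. Each $P_k$ is a $(1-1/n)$-contraction, so there is an $n$-periodic sequence with $x^k=P_k(x^{k-1})$. Inequality \eqref{sc} is an equality in $\mathbb C$, so it gives $d(\iota a_k,P_k(\iota a_{k-1}))=o(R)$ as $j\to\infty$. Therefore $e=\max_kd(x^k,\iota a_k)$ satisfies $e\le(1-1/n)e+o(R)$, and so $e=o(R)$. For large $j$ and all $k,l$, we thus have
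\[
d(x^k,x^l)\ge\tfrac12R|a_k-a_l|,\qquad d(p_k,p_l)\le8R|a_k-a_l|.
\]

Extend the two coordinates of $x^k\mapsto a_k$ by McShane's theorem, and project onto the closed unit disc. This gives a $3/R$-Lipschitz map $\Pi$ from $M$ to the disc with $\Pi x^k=a_k$. Next define $\Theta$ from the disc to $M$. It maps the arc from $a_k$ to $a_{k+1}$ onto $[p_k,p_{k+1}]$, and the radius ending at $z$ onto $[p_0,\Theta z]$, both at constant speed. Its speed is at most $8\pi R$ along radii and, by convexity of the distance, at most $8R$ along circles centered at $0$. So $\Theta$ is $40R$-Lipschitz. Hence $T=\Theta\circ\Pi$ is $120$-Lipschitz, and $Tx^k=p_k$.

Let $\Omega$ be a closed ball containing all $x^k$ in its interior, and define
\[
F(x,y)=\frac\lambda{n-1}\big[c(y,Tx)-c(x,Tx)\big].
\]
By \eqref{cs} and the choice of $n$, the pair $(F,\Omega)$ is $\theta$-admissible. The gradient of the convex function $F(x^k,\cdot)$ at $x^k$ is
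\[
-\frac\lambda{n-1}\log_{x^k}p_k=\lambda\log_{x^k}x^{k-1}.
\]
Thus $x^k=J_\lambda x^{k-1}$ and $\tau_F(x^k)\ge\frac12\lambda R|a_1-a_0|$ for all $k$. This bound tends to infinity with $j$.
\end{proof}

The bound \eqref{coarse} does not improve as $\theta/\lambda\to0$. In negative curvature much more is true. This is our main result.

\begin{theorem}\label{t:main}
Suppose that $K\le-\kappa<0$ and $\lambda_k\equiv\lambda>\theta>0$. Then, with an absolute constant $C_*$,
\[
\limsup_{N\to\infty}\Big(\frac1N\sum_{k=1}^N\tau_F(x^k)^2\Big)^{1/2}\le\limsup_{N\to\infty}\Big(\frac{\lambda^2}N\sum_{k<N}d_k^2\Big)^{1/2}\le C_*\frac{\theta^{3/4}\lambda^{1/4}}{\sqrt\kappa}.
\]
\end{theorem}
\begin{proof}
Rescaling the metric and $F$, we may assume that $\kappa=\lambda=1$ and $\theta=\eps\in(0,1)$. Choose $N_i\to\infty$ along which the averages of $d_k^2$ tend to their upper limit. For a bounded sequence $(a_k)$, defined for large $k$, let $\E a_k$ be the limit of $N_i^{-1}\sum_{k<N_i}a_k$ along a fixed free ultrafilter. This mean is linear, positive and invariant under shifts of $k$. Using Lemma~\ref{l:bdd}, define
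\[
D(j)=\E\,d^2(x^k,x^{k+j}),\qquad D=D(1),\qquad v(m)=D(m)/m^2.
\]
Then $D(-j)=D(j)\le j^2D$. We must prove that $D\le C\eps^{3/2}$. Observe that
\[
\Sigma(m):=\E\,\sigma(x^k,x^{k+m},x^{k+2m})=4m^2\big(v(m)-v(2m)\big).
\]
We shall see that, if $D$ were too large, the squared speed $v(m)$ would stay close to $D$ up to $m$ of order $1/\eps$, and that hyperbolicity forbids this.

\emph{Step 1: short lags.} Apply \eqref{firm} with $x=x^k$ and $x'=x^{k+1}$, and take means. This gives $(1-\eps)D\le\frac12D(2)-D$, that is, $\Sigma(1)\le2\eps D$. Lemma~\ref{l:five} gives $\Sigma(2m)\le16\Sigma(m)$. Hence $v(m)-v(2m)\le\frac12\eps m^2D$ when $m$ is a power of $2$. Let $m_0$ be the largest power of $2$ not exceeding $\eps^{-1/2}$. Summing over the powers $m<m_0$, we get
\begin{equation}\label{short}
v(m_0)\ge\tfrac56D.
\end{equation}

\emph{Step 2: convexity controls $\Phi$.} By \eqref{evi},
\[
G_i(y):=F(x^i,y)-c(x^i,y)+c(x^{i-1},y)-c(x^{i-1},x^i)\ge0,\qquad y\in\Omega.
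\]
In particular, $F(x^k,x^{k+j})$ is bounded below for each $j\in\mathbb Z$, and then bounded above by undermonotonicity. So $\Gamma(j)=\E\,G_k(x^{k+j})\ge0$ is defined. Undermonotonicity gives
\[
\Gamma(j)+\Gamma(-j)\le\eps D(j)+\tfrac12\big[D(j+1)+D(j-1)-2D(j)\big]-D.
\]
By \eqref{cs} for the pairs $(x^k,x^{k+1})$ and $(x^{k+j},x^{k+j+1})$, the middle term is at most $\E\,d_kd_{k+j}\le D$. Thus $\Gamma(j)\le\eps j^2D$ for all $j$.

Let $w$ be the midpoint of $[y,z]\subset\Omega$. Since $F(x^i,\cdot)$ is convex,
\[
\Phi(x^{i-1};y,z)-\Phi(x^i;y,z)\le G_i(y)+G_i(z)-2G_i(w)\le G_i(y)+G_i(z).
\]
Take $y=x^{k+m}$ and $z=x^{k-m}$, and sum over $k<i\le k+m$. The left side telescopes. The right side has $2m$ terms, each with lag at most $2m$ in absolute value. Therefore
\begin{equation}\label{meanphi}
\E\,\Phi(x^k;x^{k+m},x^{k-m})\le8\eps m^3D.
\end{equation}

\emph{Step 3: intermediate lags.} Suppose that $\eps\le1/2$ and $\eps m\le1$. The iterate $J_1^m$ is Lipschitz with constant $L_m=(1-\eps)^{-m}\le e^{2\eps m}$. Put $y_i=x^{k+im}$, and let $\sigma_i,A_i,B_i$ be as in Lemma~\ref{l:five} and its proof. We have $A_{i+1}\le L_m^2A_i$ and $\E A_{i+1}=\E A_i$. Hence
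\[
\E|A_{i+1}-A_i|=2\,\E(A_{i+1}-A_i)_+\le C\eps m^3D,
\]
and the same bound holds for $\E|B_{i+1}-B_i|$. Since $(\sqrt{A_i}-\sqrt{A_{i+1}})^2\le|A_i-A_{i+1}|$ and $\E\sqrt\Phi\le\sqrt{\E\Phi}$, Lemma~\ref{l:phi} and \eqref{meanphi} give
\[
\E\min\{\sigma_i,B_i\}\le C\big(\eps m^3D+\sqrt{\eps m^3D}\big).
\]
Next, for every $k$,
\[
\sigma(y_0,y_2,y_4)\le8\sum_{i=0}^2\min\{\sigma_i,B_i\}+4|B_0-B_1|+4|B_1-B_2|.
\]
Indeed, if $\sigma_i\le B_i$ for all three $i$, this follows from Lemma~\ref{l:five}. Otherwise one of the minima equals $B_i$, and we use $\sigma(y_0,y_2,y_4)\le2B_0+2B_2$. Taking means bounds $\Sigma(2m)$. After replacing $2m$ by $m$, we obtain an absolute constant $C_1\ge1$ such that
\begin{equation}\label{mid}
v(m)-v(2m)\le C_1\big(\eps mD+\sqrt{\eps D/m}\big)\qquad\text{for even }m\le1/\eps.
\end{equation}

\emph{Step 4: a long lag.} Let $\eps m\le1/20$, so that $L_m\le6/5$. Apply Lemma~\ref{l:circ} to $T=J_1^m$, and \eqref{freeze} to the segment from $y_1$ to $y_0$. Since $Ty_1=y_2$,
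\[
\psi(y_0)-\psi(y_1)\ge c(y_0,y_2)-c(y_1,y_2)-L_m\,c(y_0,y_1)-C\,d(y_0,y_1).
\]
The left side has mean zero. Thus $D(2m)\le\frac{11}5D(m)+C\sqrt{D(m)}$, and so
\begin{equation}\label{long}
v(2m)\le\tfrac{11}{20}D+C\sqrt D/m.
\end{equation}

\emph{Step 5: conclusion.} Put $\eta=1/(20C_1)$. If $\eps>\eta^2$, then \eqref{coarse} gives $D\le C\le C\eta^{-3}\eps^{3/2}$. Otherwise, let $m_1$ be the largest power of $2$ not exceeding $\eta/\eps$. Then $2\le m_0\le m_1$. Summing \eqref{mid} over the powers of $2$ from $m_0$ to $m_1$ gives
\[
v(m_0)-v(2m_1)\le2C_1\eta D+C\sqrt{\eps D/m_0}\le\tfrac1{10}D+C\eps^{3/4}\sqrt D.
\]
Combining this with \eqref{short}, and with \eqref{long} for $m=m_1$, we find
\[
\tfrac56D\le\tfrac{13}{20}D+C\eps^{3/4}\sqrt D.
\]
Hence $D\le C\eps^{3/2}$.
\end{proof}

The next example shows that the bound is optimal for all values of the parameters.

\begin{example}\label{ex}
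By scaling, take $\kappa=\lambda=1$ and $\theta=\eps\in(0,1)$. Let
\[
\mathbb H^2=\{x\in\mathbb R^3:x_0^2-x_1^2-x_2^2=1,\ x_0>0\},
\]
with its hyperbolic metric $g$. Put $\Omega=\{x_0\le2\}$ and $q(x)=x_1^2+x_2^2=x_0^2-1$. For $a\ge0$ define
\begin{gather*}
F_0(x,y)=x_1y_2-x_2y_1+\tfrac18\big(q(y)-q(x)\big)\big(q(y)+3q(x)\big),\\
F(x,y)=aF_0(x,y)+\tfrac\eps2\big(d^2(x,y)+x_0-y_0\big).
\end{gather*}
The restriction to $\mathbb H^2$ of a linear form $\xi$ has Hessian $\xi g$. So $q$ and $q^2$ have Hessians at least $2g$ and $4qg$. The Hessian of $F_0(x,\cdot)$ at $y$ is therefore at least
\[
\big(-\sqrt{q(x)q(y)}+\tfrac12q(x)+\tfrac12q(y)\big)g\ge0.
\]
That of $y\mapsto d^2(x,y)-y_0$ is at least $(2-y_0)g\ge0$. Also $F_0(x,y)+F_0(y,x)=-\frac14(q(x)-q(y))^2$. Thus $(F,\Omega)$ is $\eps$-admissible.

Take $u$ with $s:=\sqrt{q(u)}=\eps^{1/4}$, so that $h:=u_0\le\sqrt2$. In the orthonormal polar frame, the gradient of $F(u,\cdot)$ at $u$ is
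\[
V=as\,e_\vartheta-s(\eps/2-as^2h)\,e_r.
\]
Put $\nu=\|V\|>0$ and $x=\exp_uV$. By convexity, $u=J_1x$. We have $x_0=h\cosh\nu+s\langle V,e_r\rangle\nu^{-1}\sinh\nu$, so $x_0=u_0$ if and only if
\begin{equation}\label{circle}
h\nu\tanh(\nu/2)=s^2(\eps/2-as^2h).
\end{equation}
For $a=0$ the left side is at most $hs^2\eps^2/8$, which is less than the right side. For $a=\eps/(2s^2h)$ the right side vanishes. So we can choose $a$ satisfying \eqref{circle}. If $as^2h\le\eps/4$, then \eqref{circle} gives $\nu^2\ge s^2\eps/(2h)$. Otherwise $\nu\ge as\ge\eps/(4sh)$. In both cases $\nu\ge\eps^{3/4}/6$.

Since $F$ is invariant under rotations, the proximal sequence from $x$ stays on the circle $\{x_0=h\}$, where $\tau_F=\nu$. In the original units, every iterate has level at least $\frac16\theta^{3/4}\lambda^{1/4}\kappa^{-1/2}$.
\end{example}

\subsection{Finite Termination}

We return to variable parameters and estimate the time needed to reach a trap. Put
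\[
\ell=\operatorname{arccosh}3=1.762\ldots,\qquad R=\sup_kd(x^0,x^k)\le\operatorname{diam}\Omega.
\]
By Lemma~\ref{l:bdd}, $R$ is finite.

\begin{theorem}\label{t:time}
Suppose that $K\le-\kappa<0$. If $d_k\ge\ell/\sqrt\kappa$ for $0\le k<N$, then
\[
\sum_{k<N}\big(d_k-\ell/\sqrt\kappa\big)\le\sqrt2\,d(x^0,x^N).
\]
In particular, $x^k$ is a $2\bar\lambda/\sqrt\kappa$-trap for some $k\le1+6\sqrt\kappa R$.
\end{theorem}
\begin{proof}
We may take $\kappa=1$. By \eqref{res}, $F(x^{k+1},x^k)\ge\lambda_kd_k^2$. Hence
\begin{equation}\label{worth}
F(x^k,x^{k+1})\le-(\lambda_k-\theta)d_k^2.
\end{equation}
Together with \eqref{res} for $u=x^k$, this shows that the angle at $x^k$ between $x^{k-1}$ and $x^{k+1}$ exceeds $\pi/2$ for $0<k<N$.

Put $r_k=d(x^0,x^k)$ and $H(d)=\cosh d-\sinh d/\sqrt2$. By convexity of the exponential, $H(\ell+t)=\cosh t+\sinh t/\sqrt2\ge e^{t/\sqrt2}$. We show by induction, for $1\le k\le N$, that
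\[
\cosh r_k\ge H(d_{k-1})\cosh r_{k-1}\qquad\text{and}\qquad\angle_{x^k}(x^0,x^{k-1})\le\pi/4.
\]
The first inequality gives $r_k\ge r_1>0$, so the angle is defined. Both statements are clear for $k=1$.

Assume them for some $k<N$. Then $\angle_{x^k}(x^0,x^{k+1})\ge\pi/4$. Consider a comparison triangle in $\mathbb H^2$ for $x^0,x^k,x^{k+1}$, with angle $\beta$ at $x^k$ and angle $\alpha$ at $x^{k+1}$. Its angles are at least those in $M$. So $\beta\ge\pi/4$, and the hyperbolic law of cosines gives the first statement for $k+1$. If $\beta=\pi$, then $\alpha=0$. Otherwise, with $p$ the semiperimeter, the half-angle formulas give
\[
\tan\frac\alpha2\tan\frac\beta2=\frac{\sinh(p-d_k)}{\sinh p}\le e^{-d_k}\le e^{-\ell}=\tan^2\frac\pi8.
\]
So $\alpha\le\pi/4$, which completes the induction.

It follows that $e^{r_N}\ge\cosh r_N\ge\exp\big(\sum_{k<N}(d_k-\ell)/\sqrt2\big)$. The last assertion holds because $\sqrt2/(2-\ell)<6$.
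\end{proof}

\begin{corollary}\label{c:fin}
Suppose that $K\le-\kappa<0$ and that $\tau_F(x)\ge\tau$ for every $x\in\Omega$ that does not solve EP.
\begin{itemize}
\item[\emph{(i)}] If $\tau>\ell\bar\lambda/\sqrt\kappa$, then Algorithm~\ref{alg} reaches a solution within $1+\sqrt2R/(\tau/\bar\lambda-\ell/\sqrt\kappa)$ iterations.
\item[\emph{(ii)}] If $\lambda_k\equiv\lambda>\theta>0$ and $\tau>C_*\theta^{3/4}\lambda^{1/4}\kappa^{-1/2}$, then it reaches a solution in finitely many iterations.
\end{itemize}
\end{corollary}
\begin{proof}
As long as $x^{k+1}$ is not a solution, $\lambda_kd_k\ge\tau$. Apply Theorems~\ref{t:time} and~\ref{t:main}.
\end{proof}

\begin{remark}
The conditioning inequality of~\cite[Definition 4.2]{BCSS}, with exponent $1$ and constant $\tau$, implies that $\tau_F\ge\tau$ off the solution set. It requires an improving direction that points to the solution set, whereas Corollary~\ref{c:fin} allows any improving direction. Unlike~\cite[Theorem 4.3]{BCSS}, the corollary does not assume that $\{x^k\}$ converges. In exchange, $\tau$ must exceed a threshold.
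\end{remark}

\section{Worthwhile Transitions to Variational Traps}

In the variational rationality approach (see~\cite{AS,MS} and~\cite[Section 5]{BCSS}), $A=-F$ is the agent's advantage to change. Take the distance as the resistance to change. A $\tau$-trap is then a weak stationary trap for the worthwhile to change ratio $\tau$. By \eqref{worth}, which holds on every Hadamard manifold, each proximal step is a worthwhile change for the ratio $(\lambda_k-\theta)d_k$. An agent who follows Algorithm~\ref{alg} and stays at the first $\tau$-trap has therefore reached a weak variational trap, after finitely many worthwhile changes.

Pseudomonotonicity asks that the agent's comparisons be consistent between any two positions, however distant. Theorem~\ref{t:iff} says that a fixed amount of friction can replace this consistency exactly when the space of actions is hyperbolic. In negative curvature, any ratio above $\tau_*=C_*\theta^{3/4}\lambda^{1/4}\kappa^{-1/2}$ suffices. An agent who never stops is outside the set of $\tau$-traps during a set of periods of upper density at most $(\tau_*/\tau)^2$, by Theorem~\ref{t:main} and Chebyshev's inequality.

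\section{Conclusions}

Under the standing hypotheses of~\cite{BCSS} on $F$, without pseudomonotonicity, proximal sequences reach traps of a uniform level exactly on Gromov hyperbolic Hadamard manifolds. Under the curvature bound $K\le-\kappa$, the optimal level is of order $\theta^{3/4}\lambda^{1/4}\kappa^{-1/2}$. We have not optimized the absolute constants. The sharp bound is proved for a constant parameter and in mean square, so it does not assert that every late iterate is a trap. Products of two or more factors of positive dimension, which arise in Nash games, are never hyperbolic. It would be interesting to know which additional structure restores the conclusion for them.

\end{document}
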